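# The asymptotic strength of multistar inequalities for the metric capacitated vehicle routing problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Letchford, Eglese and Lysgaard showed that each valid knapsack inequality yields a family of multistar inequalities for the Capacitated Vehicle Routing Problem (CVRP), and asked how the knapsack inequality should be chosen. We study this question in the worst case, for metric costs and an unlimited fleet. Our measure is the *asymptotic ratio*: the ratio of the optimum to the linear programming bound, when a constant multiple of the length of a travelling salesman tour is disregarded.

The usual choice of knapsack inequality has ratio exactly 2. The best single choice, used in place of it, has ratio exactly 1.691… We give two explicit knapsack inequalities that together have ratio at most 21/13 < 1.616. On the other hand, the ratio is at least 248/161 > 1.540 even if all capacity, multistar and partial multistar inequalities are used, with arbitrary coefficients on the satellite edges. When no demand exceeds a fraction $1/L$ of the vehicle capacity, the best ratio attainable with these inequalities is $1+1/L-2/L^3+O(L^{-4})$, against $1+1/L$ for the usual choice.

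**Key words.** vehicle routing – valid inequalities – worst-case analysis – on-line bin packing

## 1. Introduction

An instance of the *Capacitated Vehicle Routing Problem* (CVRP) consists of a complete undirected graph on $\{0,1,\dots,n\}$, edge costs $c_{ij}$, a vehicle capacity $Q$, and an integer demand $0<q_i\le Q$ for each customer $i\ge1$. Vertex 0 is the depot. We seek a cheapest collection of routes through the depot such that each customer lies on exactly one route and no route carries more than $Q$. Throughout the paper the number of routes is unrestricted, and the costs are *metric*, meaning that they are non-negative and obey the triangle inequality.

Let $x_e$ count the traversals of edge $e$, and write $x(F)=\sum_{e\in F}x_e$. For a customer set $S$, let $\bar S$ be the set of the other customers and $q(S)$ the total demand of $S$. Let $k(S)$ be the least number of vehicles that can carry its demands. The sets of edges inside $S$, leaving $S$, and joining $S$ to $S'$ are written $E(S)$, $\delta(S)$ and $E(S:S')$. The two-index formulation minimizes $cx$ over the integer vectors satisfying

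$$x(\delta(\{i\}))=2\qquad(i=1,\dots,n),\tag{1}$$

$$x(E(S))\le |S|-k(S)\qquad(\emptyset\ne S\subseteq\{1,\dots,n\}),\tag{2}$$

$$0\le x_{ij}\le1,\quad 0\le x_{0j}\le 2\qquad(i,j\ge1).\tag{3}$$

The constraints (2) are the *capacity* inequalities. Replacing $k(S)$ by $\lceil q(S)/Q\rceil$ gives the *rounded* capacity inequalities, and replacing it by 1 gives the *subtour* inequalities.

Call a pair $(\gamma,\Gamma)$, with $\gamma\ge0$ and $\Gamma>0$, a *knapsack inequality* if $\gamma(S)\le\Gamma$ whenever $q(S)\le Q$. Letchford, Eglese & Lysgaard [13] proved that each such pair gives the valid *knapsack large multistar* (KLM) inequalities

$$x(\delta(S))\ge\frac2\Gamma\Big(\gamma(S)+\sum_{j\in\bar S}\gamma_j\,x(E(S:\{j\}))\Big)\qquad(S\subseteq\{1,\dots,n\}).\tag{4}$$

The naïve choice $(q,Q)$ gives the *generalized large multistar* (GLM) inequalities. Finding better choices is the first open problem in [13]. Behind it lies a broader question: how much of the gap to the optimum can multistars close?

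To cover inequalities that have not yet been discovered, we say that a valid inequality is of *multistar type* if it can be written as

$$\lambda\,x(E(N))+\sum_{e\in E(N:\bar N)}\sigma_e x_e\le\mu\tag{5}$$

for some customer set $N$, the *nucleus*, and arbitrary real numbers $\lambda,\sigma_e,\mu$. This class contains the capacity inequalities and all homogeneous multistar and partial multistar inequalities. By (1), it also contains all KLM inequalities.

We compare four relaxations. Each includes (1), (3) and the equations $x_{ij}=0$ for $q_i+q_j>Q$.

- **NAIVE** adds the rounded capacity and GLM inequalities.
- **ONE** adds the subtour inequalities and the KLM inequalities of a single knapsack inequality, chosen as well as possible for the instance.
- **TWO** adds the KLM inequalities of two explicit knapsack inequalities, given in Section 3.
- **ALL** adds every inequality of multistar type.

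Let OPT be the optimal cost, $LB(R)$ the bound given by relaxation $R$, and $\tau$ the length of a shortest travelling salesman tour through all vertices. For an integer $L\ge1$, the *asymptotic ratio* $\rho_L(R)$ is the infimum of those $\rho$ for which there is a constant $C$ such that

$$\mathrm{OPT}\le\rho\,LB(R)+C\tau$$

for all metric instances with $q_i\le Q/L$ for every $i$. The case $L=1$ is that of general demands.

This measure is meant for instances with many vehicles. For example, $\tau=O(\sqrt n)$ in a bounded region of the plane, whereas OPT grows linearly if the relative demands and the distances to the depot are bounded away from zero.

Our main result is that

$$\frac{248}{161}\le\rho_1(\mathrm{ALL})\le\rho_1(\mathrm{TWO})\le\frac{21}{13}<\rho_1(\mathrm{ONE})=1.691\ldots<\rho_1(\mathrm{NAIVE})=2.$$

Thus two fixed rules for choosing $(\gamma,\Gamma)$ give a guarantee within 5% of the best that multistars of any kind can give. We also determine $\rho_L(\mathrm{ALL})$ up to $O(L^{-4})$.

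Section 2 reviews the literature. Section 3 constructs the two knapsack inequalities and proves the upper bound. Section 4 proves the lower bound for ALL. Section 5 treats the naïve choice, single knapsack inequalities and small demands. Section 6 lists what remains open.

## 2. Previous work

### 2.1. Multistars and bounds for the CVRP

Multistar and partial multistar inequalities were introduced, for unit demands, by Araque, Hall & Magnanti [2]. Gouveia [9] obtained the GLM inequalities by projection from a flow formulation. The known classes were unified in [13]. Theorem 7 of that paper shows that, for fixed $(\gamma,\Gamma)$, the inequalities (4) can be separated in polynomial time at any $x\ge0$ that satisfies (1) and has $x_{ij}=0$ whenever $q_i+q_j>Q$. Letchford & Salazar-González [14, 15] related the KLM inequalities to column generation bounds. Porumbel & Goncalves [16] used transformed demands to construct dual solutions for column generation models.

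The worst-case comparison of classes of cutting planes goes back to Goemans [8], for the travelling salesman problem. For the CVRP, tour partitioning [1, 10] gives

$$\mathrm{OPT}\le\tau+\frac4Q\sum_i q_ic_{0i},$$

and hence $\rho_1(\mathrm{NAIVE})\le2$. We know of no smaller published ratio for a two-index relaxation with general demands and general metric costs. Blauth, Traub & Vygen [4] leave better integrality ratios for the capacity relaxation as an open question. Recent approximation algorithms [6, 21, 22] are measured against OPT rather than against a two-index bound. When demands are drawn independently of locations, the asymptotic optimum is governed by a single bin packing constant [5].

### 2.2. On-line bin packing and two-commodity flows

The numerical ingredients of our results come from on-line bin packing. The constant 1.691… is the ratio of the Harmonic algorithm of Lee & Lee [12]. Our two knapsack inequalities are a simplified variant of the two weight functions used for the Modified Harmonic algorithm of Ramanan, Brown, Lee & Lee [17]. The red and blue terminology is adapted from Seiden [19].

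The item sizes in Section 4, and the ratio 248/161 that they produce, are due to Balogh, Békési & Galambos [3], who built on earlier lower bounds such as [7, 20]. Finally, taking the sum and difference of two flows is a standard way to prove Hu's two-commodity flow theorem [11]; see Sakarovitch [18].

Two further arguments are needed for routing. For the upper bound, customers that share a vehicle may be far apart, and the relaxation must pay for the journey between them. For the lower bound, one fractional point must satisfy every inequality (5), although no description of these inequalities is available.

## 3. Choosing the knapsack inequalities

Number the customers in the order of a shortest tour, and call $s_i=q_i/Q$ the *size* of customer $i$.

A *flow* $f$ may use each edge in either direction, and costs $\sum_e c_e|f_e|$. For $z\in\mathbb R^n$, let $\|z\|$ be the least cost of a flow with net inflow $z_i$ at each customer $i$. There is no condition at the depot. Flows can be added and scaled, so $\|\cdot\|$ is a seminorm. If $z\ge0$, path decomposition and the triangle inequality give $\|z\|=\sum_i c_{0i}z_i$.

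**Lemma 1.** *If $|z_1+\dots+z_i|\le M$ for all $i$, then $\|z\|\le M\tau$.*

*Proof.* For each customer $i$, send $z_1+\dots+z_i$ units to $i$ from the next vertex on the tour. ∎

The next lemma shows that two families of cuts can pay for two kinds of travel at once.

**Lemma 2.** *Let $w,w'\ge0$ and $\rho>0$. Suppose that $x\ge0$ satisfies $x(\delta(S))\ge\frac2\rho\max\{w(S),w'(S)\}$ for every customer set $S$. Then*

$$\|w+w'\|+\|w-w'\|\le\rho\,cx.$$

*Proof.* By the max-flow min-cut theorem, there are flows $f$ and $f'$ with net inflows $w$ and $w'$ such that $|f_e|,|f'_e|\le\rho x_e/2$ on every edge. The flows $f+f'$ and $f-f'$ have net inflows $w+w'$ and $w-w'$, and

$$|f_e+f'_e|+|f_e-f'_e|=2\max\{|f_e|,|f'_e|\}\le\rho x_e.\qquad∎$$

We now build routes whose cost is essentially the left-hand side in Lemma 2. Customers of similar size are grouped into *bundles*. A *white* bundle gets its own vehicle. A *red* bundle is kept small enough to share a vehicle with one *blue* customer.

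**Definition 1.** A *scheme* consists of a number $\Delta\in[0,1]$ and a partition of the customers into one blue class, with sizes at most $1-\Delta$, and $K$ ordinary classes. Classes may be empty. Each ordinary class has an upper bound $\bar s$ on its sizes, a *red share* $r\in[0,1)$, and positive numbers $h$ and $h'$. It is of one of two kinds.

- In a *counted* class, each customer has *volume* $v_i=1$. The numbers $h,h'$ are integers with $h\bar s\le1$ and $h'\bar s\le\Delta$.
- In a *fluid* class, $v_i=s_i$. Here $\bar s\le h\le1-\bar s$ and $\bar s\le h'\le\Delta-\bar s$.

The *weights* of an ordinary customer are

$$w_i=\frac{(1-r)v_i}{h},\qquad w'_i=w_i+\frac{rv_i}{h'}.$$

If $r=0$, then $h'$ is not needed and $w'_i=w_i$. A blue customer has $w_i=1$ and $w'_i=0$.

**Lemma 3.** *For every scheme, $\mathrm{OPT}\le\|w+w'\|+\|w-w'\|+12K\tau$.*

*Proof.* Let $\chi$ be the incidence vector of the blue class. Put $a_i=(1-r)v_i/h$ and $b_i=rv_i/h'$ for ordinary customers, and $a_i=b_i=0$ for blue ones. Then $w=a+\chi$ and $w'=a+b$.

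*Colouring.* Scan each ordinary class in tour order. Colour the next customer red if the red volume so far is less than $r$ times the total volume so far, and white otherwise. These two quantities never differ by more than the largest volume in the class. That volume is at most $h$ and at most $h'$.

*Bundling.* Scan the white customers of a class, accumulating the numbers $v_i/h$. Whenever the ceiling of the accumulated sum increases, the current customer becomes the *leader* of a new bundle. Otherwise it joins the current bundle. The members of a bundle other than its leader have total volume less than $h$. A bundle therefore has at most $h$ members in a counted class, and size at most $h+\bar s$ in a fluid class. In either case its size is at most 1. Treat the red customers in the same way, using $h'$. Red bundles have size at most $\Delta$.

Let $A$ and $B$ be the incidence vectors of the white and red leaders. In each class, colouring and bundling each contribute at most 1 in absolute value to any partial sum of $A-a$ or $B-b$. Lemma 1 gives

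$$\|A-a\|\le2K\tau,\qquad\|B-b\|\le2K\tau.\tag{6}$$

The *span* of a bundle is the length of the tour from its leader to its last member. The spans sum to at most $\tau$ for each class and colour, and so to at most $2K\tau$ in all.

*Routing.* Take an integral optimal flow for $\chi-B$ and decompose it into unit paths. Each path joins a red leader to a blue customer, or joins one of these to the depot. This matches some red leaders to blue customers. By the triangle inequality, the distances within matched pairs, together with the depot distances of the unmatched red leaders and blue customers, sum to at most $\|\chi-B\|$.

If leader $i$ is matched to $j$, one vehicle serves the bundle of $i$ and then $j$. This is feasible, and costs at most $c_{0i}+c_{ij}+c_{0j}$ plus twice the span. Every other bundle is served alone, at a cost of at most twice the depot distance of its leader plus twice its span. Unmatched blue customers are also served alone. The total cost is at most

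$$\|2A+B+\chi\|+\|\chi-B\|+4K\tau.$$

By (6), replacing $A,B$ with $a,b$ changes this by at most $8K\tau$. Finally, $2a+b+\chi=w+w'$ and $\chi-b=w-w'$. ∎

Table 1 defines a scheme with $\Delta=5/13$ and $K=14$. The last class is fluid, and the other ordinary classes are counted.

**Table 1.** The two knapsack inequalities

| Size $s$ | $h$ | $r$ | $h'$ | $w$ | $w'$ |
|---|---|---|---|---|---|
| $(8/13,1]$ | 1 | 0 | – | 1 | 1 |
| $(1/2,8/13]$, blue | – | – | – | 1 | 0 |
| $(5/13,1/2]$ | 2 | 0 | – | 1/2 | 1/2 |
| $(1/3,5/13]$ | 2 | 4/39 | 1 | 35/78 | 43/78 |
| $(1/4,1/3]$ | 3 | 1/16 | 1 | 5/16 | 3/8 |
| $(\frac1{k+1},\frac1k]$, $k=4,5$ | $k$ | 0 | – | $\frac1k$ | $\frac1k$ |
| $(\frac1{k+1},\frac1k]$, $k=6,\dots,12$ | $k$ | $\frac1{k+1}$ | 2 | $\frac1{k+1}$ | $\frac3{2(k+1)}$ |
| $(0,1/13]$ | 12/13 | 1/13 | 4/13 | $s$ | $5s/4$ |

**Lemma 4.** *For the weights in Table 1, both $(w,21/13)$ and $(w',21/13)$ are knapsack inequalities.*

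*Proof.* Let $S$ have total size at most 1.

We first bound $w(S)$. Note that $w\le3s/2$ for $s\le1/2$, and that $w\le s$ for $s\le1/6$. If no size in $S$ exceeds $1/2$, then $w(S)\le3/2$. Otherwise one customer has weight 1, and the others have total size below $1/2$. There are three cases.

- One of the others has size in $(5/13,1/2]$. The rest have total size below $3/26$, so $w(S)\le1+1/2+3/26=21/13$.
- One of the others has size in $(1/3,5/13]$. The rest have total size below $1/6$, so $w(S)\le1+35/78+1/6=21/13$.
- All of the others have size at most $1/3$. At most two of them exceed $1/6$, and at most one exceeds $1/4$. The excess $w-s$ is at most $1/16$ on $(1/4,1/3]$ and at most $1/20$ on $(1/6,1/4]$. Hence $w(S)\le3/2+1/16+1/20<21/13$.

We now bound $w'(S)$. For $s\le8/13$ we have $w'\le3s/2$, except on $(1/3,5/13]$, where $w'\le3s/2+2/39$. So, if no size in $S$ exceeds $8/13$, then $w'(S)\le3/2+4/39<21/13$. Otherwise one customer has weight 1, and the others have total size below $5/13$. There are two cases.

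- One of the others exceeds $1/3$. The rest have total size below $2/39<1/13$, so $w'(S)\le1+43/78+(5/4)(2/39)=21/13$.
- None of the others exceeds $1/3$. Then $w'(S)\le1+(3/2)(5/13)<21/13$. ∎

These are the two knapsack inequalities used in TWO.

**Theorem 1.** *The bound $LB(\mathrm{TWO})$ can be computed in polynomial time, and every metric instance satisfies*

$$\mathrm{OPT}\le\frac{21}{13}\,LB(\mathrm{TWO})+168\,\tau.$$

*Proof.* The first claim follows from Theorem 7 of [13] and the ellipsoid method. The satellite terms in (4) are non-negative, so every point of TWO satisfies the hypothesis of Lemma 2 with $\rho=21/13$. Now apply Lemma 3. ∎

The proof is constructive. Given any tour, it finds routes in polynomial time that meet the bound with $\tau$ replaced by the length of that tour.

## 4. A limit for all multistar inequalities

Suppose that the customers lie on a half-line with the depot at its end. The capacity inequalities can be met by packing the customers beyond each point afresh. Actual vehicles must use a single packing at all distances, much as an on-line algorithm must use a single packing for all prefixes of its input. We show that multistars cannot detect this difference.

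### 4.1. The instances

Fix $L\ge1$ and $T\ge3$. Put $P=(L+1)(L+2)$, $u=P+1$ and $\kappa=u/(L+1)$. Table 2 defines *levels* $t=1,\dots,T$, and we put $d_0=0$.

**Table 2.** The levels

| Level $t$ | Nominal size $\ell_t$ | $p_t$ | $g_t$ | Position $d_t$ | Price $\pi_t$ |
|---|---|---|---|---|---|
| 1 | $1/(L+1)$ | 1 | $L$ | $L$ | 1 |
| 2 | $1/(L+2)$ | $L+1$ | $L+1$ | $L+1$ | 1 |
| $t\ge3$ | $u^{2-t}$ | $Pu^{t-3}$ | $Pu^{t-3}$ | $\kappa(1-\ell_t)$ | $\kappa\ell_t$ |

Both $p_t$ and $d_t$ increase with $t$; note that $d_3=L+2$. For $t\ge3$, summing a geometric series gives $\sum_{r\ge t}\ell_r<1/p_t$. Since $1/(L+2)+1/P=1/(L+1)$, it follows that

$$g_t\ell_t+p_t\sum_{r>t}\ell_r<1\qquad(t=1,\dots,T).\tag{7}$$

Let $m$ be a large multiple of $p_T$. At position $d_t$ we place $n_t=m/p_t$ *blocks*. A block is an alternating sequence of $g_t+1$ *wires* and $g_t$ *main* customers, beginning and ending with a wire. A wire consists of seven *dummy* customers: a triple, a middle customer, and a second triple. There are thus $Lm$ main customers at level 1 and $m$ at every other level.

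Dummies have demand 1, and main customers of level $t$ have demand $\ell_tQ+1$. Choose $Q$ to be a large multiple of $Pu^{T-2}$. Then all demands are integers not exceeding $Q/L$. By (7), for $Q$ large enough the following holds for every $t$.

> (★) One vehicle can carry $g_t$ main customers of level $t$, together with $p_t$ main customers of each higher level and all of the dummies.

**Lemma 5.** *These instances satisfy $\mathrm{OPT}\ge2m\big(L+\sum_{t=2}^T\pi_t\big)$.*

*Proof.* Give each main customer the price of its level. A feasible route whose highest main customer has level $t$ costs at least $2d_t$. It suffices to show that its prices sum to at most $d_t$.

For $t=1$ the route has at most $L$ main customers, and for $t=2$ it has at most $L+1$. Let $t\ge3$. For each level $r\le t$, the number $\pi_r/\kappa$ is an integer multiple of $\ell_t$. It is also strictly less than the size of a main customer of level $r$. (For $r\le2$ it equals $(L+1)/u<1/(L+2)$.) The sum of these numbers over the route is therefore a multiple of $\ell_t$ below 1, and so is at most $1-\ell_t$. ∎

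### 4.2. The fractional point

We define a random system of routes that ignores the capacity. Independently for $t=2,\dots,T$, choose a uniformly random injection from the blocks of level $t$ to those of level $t-1$. The image of a block is its *predecessor*.

One route leaves the depot for each block of level 1. After traversing a block, a route continues to the block having it as predecessor, if there is one, and otherwise returns to the depot. A wire is traversed by visiting its first triple, its middle customer and its second triple. Each triple is visited in an independent, uniformly random order.

Let $x^1$ be the expected incidence vector of these routes. Exactly $n_t$ routes reach level $t$, so

$$cx^1=2m\sum_{t=1}^T\frac{d_t-d_{t-1}}{p_t}.\tag{8}$$

Let $x^0$ be the solution in which every customer has its own route.

**Lemma 6.** *Let $\varepsilon=T^2p_T^{3/2}/\sqrt m$, and suppose that $\varepsilon\le1$. Then $x^*=(1-\varepsilon)x^1+\varepsilon x^0$ satisfies every inequality of multistar type.*

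*Proof.* Take a valid inequality (5), and write $F(x)$ for its left-hand side. A feasible solution remains feasible if an edge between customers is deleted and its ends are joined to the depot. So raising the negative coefficients of (5) to zero preserves validity, and can only strengthen the inequality. We may therefore assume that $\lambda\ge0$ and $\sigma\ge0$.

We will repair the random routes, obtaining a feasible solution while reducing $F$ only slightly.

*Step 1: marking an edge in each wire.* Every triple contains two customers that are both in $N$ or both outside $N$. Fix such a pair in each triple, and call the third customer *odd*. The pair is visited consecutively unless the odd customer comes second.

In each wire, fix a bijection between the two triples that does not map one odd customer to the other. Order the first triple uniformly at random, and use the bijection to order the second. Each triple still has a uniform order, and different wires are still independent. No route edge joins the two triples of a wire. Hence the expected incidence vector is still $x^1$.

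Now at least one of the two fixed pairs in each wire is an edge of the route. *Mark* one such edge, choosing the first if there are two. Call the wire *inner* if its marked edge lies in $E(N)$, and *outer* if it lies in $E(\bar N)$. If $M$ is the number of inner wires, then

$$\mathbb E M\le x^1(E(N)).\tag{9}$$

*Step 2: cutting the routes.* Delete the depot edges and the marked edges of outer wires. This does not change $F$. Call the remaining paths *stretches*.

A stretch with no marked edge has at most one main customer, and so fits in a vehicle. For any other stretch, define its *level* to be the level of its first marked edge. A stretch of level $t$ has no main customers of lower level, and at most $g_t$ of level $t$. Call its main customers of higher level *displaced*.

The wire preceding a displaced customer is inner. Call the customer *movable* if the wire following it is inner as well. A displaced customer that is not movable is the last main customer of its stretch, so each stretch has at most one.

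*Step 3: repacking.* Give each stretch of level $t$ exactly $p_t$ *places* for each level $r>t$. A displaced customer that is not movable takes a place in its own stretch.

For each movable customer, cut out the subpath between the marked edges on either side of it. Close the gap with one new edge, which lies in $E(N)$, and mark that edge. Every stretch that had a marked edge still has one.

Now assign the movable customers to free places of their own levels, for as long as such places remain. Insert each assigned subpath into a marked edge of its new stretch, and mark the two new edges. Both ends of the subpath are in $N$, so the insertion restores the number of edges in $E(N)$. Each unassigned subpath is left on its own.

Join both ends of every path to the depot. By (★), the result is a feasible solution. If $U$ subpaths were unassigned, then $F$ has decreased by exactly $\lambda U$. Taking expectations gives

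$$F(x^1)-\lambda\,\mathbb EU\le\mu.\tag{10}$$

*Step 4: bounding $U$.* Condition on the orders of all triples, so that only the predecessors are random. Let $e_t$ be the number of blocks of level $t$ whose last wire is inner, and $f_t$ the number whose first wire is inner. Let $X_t$ count the blocks of level $t$ whose first wire is inner and whose predecessor's last wire is also inner. Put $X_1=0$.

For $t\ge2$, the variable $X_t$ is hypergeometric with mean $\bar X_t=f_te_{t-1}/n_{t-1}$. Since $f_t\le n_t$ and $p_tn_t=m$, we have

$$p_t\bar X_t\le p_{t-1}e_{t-1}.\tag{11}$$

Every displaced customer of level $r$ lies in a block counted by $X_r$, so there are at most $p_rX_r$ of them.

If the last wire of a block of level $t$ is inner, then the stretch through that wire has level $t$, unless the block is counted by $X_t$. Different blocks of one level lie on different routes. There are therefore at least $e_t-X_t$ stretches of level $t$.

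It follows that the number of displaced customers of level $r$, minus the number of places for them, is at most

$$p_rX_r-\sum_{t<r}p_t(e_t-X_t)=\sum_{t=2}^r(p_tX_t-p_{t-1}e_{t-1})\le\sum_{t=2}^Tp_t\,|X_t-\bar X_t|,$$

where we used (11). The variance of $X_t$ is at most its mean, which is at most $M^2/n_T$. Hence the conditional expectation of $|X_t-\bar X_t|$ is at most $M/\sqrt{n_T}$. Summing over $r$, the conditional expectation of $U$ is at most $T^2p_TM/\sqrt{n_T}=\varepsilon M$.

By (9), $\lambda\,\mathbb EU\le\varepsilon\lambda\,x^1(E(N))\le\varepsilon F(x^1)$. Since $F(x^0)=0$, inequality (10) gives $F(x^*)=(1-\varepsilon)F(x^1)\le\mu$. ∎

**Theorem 2.** *For every $L\ge1$, with $P=(L+1)(L+2)$ and $u=P+1$,*

$$\rho_L(\mathrm{ALL})\ge\beta_L:=\frac{L+1+\dfrac{u}{(L+1)P}}{L+\dfrac1{L+1}+\dfrac1P+\dfrac1{(L+1)(u^2-1)}}.$$

*This holds even for customers on a half-line. In particular, $\rho_1(\mathrm{ALL})\ge248/161$.*

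*Proof.* The point $x^*$ satisfies (1) and (3), and uses no edge between two main customers. By Lemma 6, it is feasible for ALL.

Fix $T$ and let $m\to\infty$. There are $O(m)$ customers, so $cx^*=cx^1+O(\sqrt m)$, while $\tau=2d_T$ is constant. Lemma 5 and (8) give

$$\rho_L(\mathrm{ALL})\ge\Big(L+\sum_{t=2}^T\pi_t\Big)\Big/\sum_{t=1}^T\frac{d_t-d_{t-1}}{p_t}.$$

As $T\to\infty$, the numerator tends to $L+1+\kappa/P$. The first three terms of the denominator are $L$, $1/(L+1)$ and $1/P$. The term for $t\ge4$ is $\kappa u^{5-2t}$, and these terms sum in the limit to $1/((L+1)(u^2-1))$. For $L=1$ the quotient is $(31/12)/(161/96)=248/161$. ∎

Two consequences of the proof are worth recording. First, $x^*$ is a convex combination of uncapacitated route systems. The theorem therefore still holds if we add every inequality valid for the problem without capacities.

Second, twice the prices in Lemma 5 form a feasible dual solution for the set partitioning relaxation, which has one variable per feasible route. So the ratio of that bound to $LB(\mathrm{ALL})$ also comes arbitrarily close to $\beta_L$, or exceeds it.

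## 5. Single knapsack inequalities and small demands

For an integer $H\ge2$, the *harmonic scheme* has no blue customers and no red shares. Its counted classes are $(\frac1{k+1},\frac1k]$ with $h=k$, for $k<H$. Its fluid class is $(0,1/H]$ with $h=1-1/H$. Here $w=w'$, and

$$w_i\le(1+1/k)\,s_i\qquad\text{whenever }s_i\le1/k\text{ and }k<H.\tag{12}$$

**Theorem 3.** *For every $L\ge1$, $\rho_L(\mathrm{NAIVE})=1+1/L$.*

*Proof.* The upper bound follows from Lemmas 2 and 3, using (12) with $k=L$ and $H=L+1$.

For the lower bound, fix $\varepsilon\in(0,1)$. At a single point at distance 1 from the depot, place $(L+1)m$ main customers of demand $Q/(L+1)+1$ and $Lm$ dummies of demand 1. Take $m\ge36/\varepsilon^2$. Let $Q$ be a multiple of $L+1$ so large that $\eta=(2L+1)/Q\le\varepsilon/6$ and all sizes are at most $\min\{2/3,1/L\}$. Then $\mathrm{OPT}\ge2m(L+1)/L$ and $\tau=2$.

Form $m$ routes, each alternating between $L+1$ main customers and $L$ dummies. Each has load $(1+\eta)Q$. Let $x^1$ be the average over all such route systems, and put $x=(1-\varepsilon)x^1+\varepsilon x^0$, with $x^0$ as before. Then $cx\le2m(1+(2L+1)\varepsilon)$.

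Consider half the slack of the GLM inequality for $S$. At $x^1$ it is at least $-\eta|S|$, because $x^1$ satisfies the GLM inequalities for capacity $(1+\eta)Q$. At $x^0$ it is at least $|S|/3$. At $x$ it is therefore at least $\varepsilon|S|/6$. This proves the GLM inequalities, and also the rounded capacity inequalities for $|S|\ge6/\varepsilon$.

For smaller $S$ we have $x(E(S))\le1$, since $x_{ij}\le1/m$ for all customers $i,j$. The right-hand side $|S|-\lceil q(S)/Q\rceil$ is at least 1, except possibly when $S$ is a singleton or a pair of main customers. In those cases $x(E(S))=0$. So $x$ is feasible for NAIVE. Let $m\to\infty$ and then $\varepsilon\to0$. ∎

In [13], the possibility of computing one strongest knapsack inequality for each instance is considered. The next theorem shows that no such inequality, used alone, can match Theorem 1. Put $\nu_1=1$ and $\nu_{t+1}=\nu_t(\nu_t+1)$.

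**Theorem 4.** *$\rho_1(\mathrm{ONE})=\sum_{t\ge1}1/\nu_t=1.691\ldots$*

*Proof.* Lee & Lee [12] showed that the supremum of $w(S)$ in the harmonic scheme, over sets of total size at most 1, tends to $\sum_t1/\nu_t$ as $H\to\infty$. Lemmas 2 and 3 then give the upper bound.

For the lower bound, take $T$ sites at distance 1 from the depot and distance 2 from each other. Site $t$ has $m$ *groups*. A group is a path of three customers: a dummy of demand 1, a main customer of demand $\lfloor Q/(\nu_t+1)\rfloor+1$, and another dummy. Site $t$ needs at least $m/\nu_t$ vehicles, and a route visiting $j$ sites costs at least $2j$. Hence $\mathrm{OPT}\ge2m\sum_{t\le T}1/\nu_t$, while $\tau=2T$.

Since $\sum_{t\le T}1/(\nu_t+1)<1$, for large $Q$ one vehicle can carry a main customer from each site and all of the dummies. Take any knapsack inequality, scaled so that $\Gamma=1$. Let $G_t$ be the largest coefficient of a main customer at site $t$. Then $\sum_tG_t\le1$, and the coefficients of the dummies sum to at most 1.

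Fix $\varepsilon>0$. At most $1/\varepsilon$ groups contain a dummy with coefficient above $\varepsilon$. Give each of them its own route. For the other groups at site $t$, put $\theta_t=\min\{1,G_t+9\varepsilon\}$. With weight $\theta_t$ give each group its own route, and with weight $1-\theta_t$ traverse them all on one route. The resulting point $x$ satisfies (1), (3) and the subtour inequalities, and uses no edge between main customers. Its cost is at most $2m(1+9T\varepsilon)+2T+2/\varepsilon$.

The KLM inequality for $S$ states that

$$\sum_{i\in S}\Big(\tfrac12x(\delta(\{i\})\cap\delta(S))-\gamma_i-\sum_{j\in\bar S}\gamma_jx_{ij}\Big)\ge0.$$

We check that the members of each group contribute a non-negative amount. For a group that has its own route with weight 1, this is the KLM inequality for that feasible route. For any other group, $\theta_t=G_t+9\varepsilon$, and there are two cases.

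- Neither of its dummies is in $S$. The contribution is either 0 or 1 minus the sum of the group's three coefficients.
- Some dummy of the group is in $S$. The coefficient of the main customer is subtracted once or twice, and the positive terms sum to at least $\theta_t$ or $2\theta_t$ accordingly. This is because each dummy has a depot edge of value at least $\theta_t$, and the two edges within the group have value 1. The terms involving coefficients of dummies total at most $9\varepsilon$.

So $x$ is feasible. Let $m\to\infty$, then $\varepsilon\to0$, then $T\to\infty$. ∎

For small demands, our upper and lower bounds almost coincide.

**Theorem 5.** *For every $L\ge1$,*

$$1+\frac1L-\frac2{L^3}<\beta_L\le\rho_L(\mathrm{ALL})\le\rho_L(\mathrm{ONE})\le1+\frac1{L+1}+\frac1{L^2+3L+1}.$$

*Consequently, both ratios equal $1+1/L-2/L^3+O(L^{-4})$.*

*Proof.* Write $\beta_L=Y/Z$, with the numerator and denominator displayed in Theorem 2. Then

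$$\Big(1+\frac1L\Big)Z-Y=\frac1{L(L+1)}+\frac1{L(L+2)}+\frac1{LP(u+1)}-\frac1{(L+1)P}<\frac2{L^2}.$$

Since $Z>L$, the first inequality follows. The second is Theorem 2. The third holds because ALL contains the constraints of ONE.

For the last inequality, use the harmonic scheme with $H=P$, and note that $P-1=L^2+3L+1$. By Lemmas 2 and 3, it suffices to show that $w(S)\le1+\frac1{L+1}+\frac1{P-1}$ when $S$ has total size at most 1. Let $j\le L$ be the number of sizes in $S$ that exceed $1/(L+1)$. Each of these has weight $1/L$. If $j<L$, then (12) gives

$$w(S)\le\frac jL+\Big(1-\frac j{L+1}\Big)\frac{L+2}{L+1}=1+\frac1{L+1}+\frac j{L(L+1)^2}\le1+\frac1{L+1}+\frac1P.$$

If $j=L$, the other customers have total size below $1/(L+1)$. If none of them exceeds $1/(L+2)$, then (12) bounds their weight by $(L+3)/P=\frac1{L+1}+\frac1P$. If one does, it has weight $1/(L+1)$. The rest then have total size below $1/P$, and weight at most $1/(P-1)$.

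Finally, the upper bound equals $1+\frac1L-\frac{2L+1}{L(L+1)(L^2+3L+1)}$, which gives the stated expansion. ∎

Table 3 collects the bounds, rounded outwards. The upper bound for $L=1$ comes from Theorem 1.

**Table 3.** Asymptotic ratios when all demands are at most $Q/L$

| $L$ | NAIVE | ALL, at most | ALL, at least |
|---|---|---|---|
| 1 | 2 | 1.6154 | 1.5403 |
| 2 | 3/2 | 1.4243 | 1.3896 |
| 3 | 4/3 | 1.3027 | 1.2914 |
| 4 | 5/4 | 1.2345 | 1.2298 |
| 5 | 6/5 | 1.1911 | 1.1888 |

## 6. Conclusion

In the asymptotic worst case, with metric costs and an unlimited fleet, the choice of knapsack inequality matters when demands can be large. Two explicit choices reduce the ratio from 2 to at most 21/13, and no inequalities of multistar type can reduce it below 248/161. When demands are at most $Q/L$, all such inequalities together remove less than a fraction $2/L^2$ of the worst-case gap left by the naïve choice. This is consistent with the computational experience reported in [13], although worst-case results do not predict behaviour on particular instances.

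Three questions remain open.

- We have not found the exact value of $\rho_1(\mathrm{ALL})$. Better on-line packing algorithms use more than two weight functions [19], whereas Lemma 2 handles only two.
- Because of the term $168\tau$, Theorem 1 does not improve the known bound on the absolute integrality ratio discussed in [4].
- We have not tested the inequalities of Table 1 computationally. They can be separated by the existing algorithm of [13].

The instances of Section 4 also suggest where stronger cuts should be sought. Their gap comes from a conflict between the packings of several nested customer sets, so a natural next step is to study inequalities with several nested nuclei.
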